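# Higher-Order Capacity and the Label Complexity of Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For every VC class, we determine the minimax number of labels needed for active learning under Massart's noise condition, up to a power of $\log(1/\varepsilon)$. The known upper and lower bounds are polynomially far apart. The answer is given by a higher-order version of Alexander's capacity function, which measures the chance that a single classifier near the target disagrees with it at $k$ random points. Our bounds match up to one logarithm in the noiseless case, and up to constants whenever the answer grows polynomially in $1/\varepsilon$. For example, learning an $N\times N$ rank-one Boolean matrix with margin $h$ takes $\Theta(N/(h^2\sqrt\varepsilon))$ labels for $\varepsilon\ge N^{-2}$.

## 1 Introduction

Knowing where classifiers disagree does not tell us how many labels it takes to choose among them. Raginsky and Rakhlin [20] showed that, with VC dimension $d$ and Alexander capacity $\tau$, an active learner may need on the order of $d\log\tau+\tau\log(1/\delta)$ labels. The available algorithms paid the product $d\tau$, and they conjectured that this was an artifact. Hanneke and Yang [14] later found that the sum and the product both occur, depending on the class, and that a further complexity measure would be needed to tell the cases apart. We supply such a measure. We prove a lower bound in terms of it for every class, and we give a learning scheme that attains this bound up to logarithms of the accuracy.

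**Active learning under a margin condition.** Let $(X,Y)\in\mathcal X\times\{0,1\}$ have distribution $P$, with marginal $\Pi$, regression function $\eta(x)=\mathbb E[Y|X=x]$, and Bayes classifier $f^*$. We assume that $f^*$ lies in a known class $\mathcal F$ and that $|2\eta-1|\ge h$ everywhere. This is Massart's condition [19], and $h=1$ is the noiseless case. The excess risk of a classifier $f$ is
$$E_P(f)=\int_{\{f\ne f^*\}}|2\eta-1|\,d\Pi\ \ge\ h\,\Pi(f\ne f^*).$$
An active learner has free access to unlabeled data and chooses sequentially which labels to buy. We ask how many it needs to reach excess risk $\varepsilon h$.

**Capacity functions of higher order.** For $g\in\mathcal F$, $r>0$ and $k\ge1$, let
$$D^k_r(g)=\big\{(x_1,\dots,x_k):\ \exists f\in\mathcal F \text{ with } \Pi(f\ne g)\le r \text{ and } f(x_i)\ne g(x_i)\text{ for all } i\big\}.$$
We define the *capacity of order $k$* by
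$$\tau_k(r;g,\Pi)=\frac{\Pi^k\big(D^k_r(g)\big)^{1/k}}{r}.\tag{1}$$
Then $\tau_1$ is Alexander's capacity function [1, 10], whose supremum is Hanneke's disagreement coefficient [11]. Clearly $\tau_k\le\tau_1\le1/r$.

For $k>1$, the same $f$ must serve all $k$ points. We will see that a learner who has found about $k$ mistakes of its current guess can confine most of the others to a region of mass about $r\tau_k$. Each further mistake then costs about $\tau_k$ labels to find. The label complexity turns out to be the largest value of $k\tau_k$ before $\tau_k$ falls to a constant.

**Comparison to known bounds.** With disagreement coefficient $\theta$, Koltchinskii [17] proved an upper bound with leading term $h^{-2}d\,\theta\log\theta\log(1/\varepsilon)$. Bounds based on the splitting index [6] or on confidence-rated prediction [22] also multiply a geometric parameter by $d$.

The distribution-free theory of [14] uses the *star number* $\mathfrak s$. This is the largest number of points on which some $g\in\mathcal F$ can be changed, within $\mathcal F$, at any one point while the others stay fixed. In the noiseless case, the label complexity lies between
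$$\max\{d,\min(\mathfrak s,1/\varepsilon)\}\qquad\text{and}\qquad \min(\mathfrak s,d/\varepsilon)\log(1/\varepsilon).\tag{2}$$
With noise, their upper bound is $h^{-2}d\min(\mathfrak s,1/\varepsilon)$ up to logarithms. The gap in (2) can be as large as $\min(d,1/\varepsilon)$. For $N\times N$ rank-one Boolean matrices at $\varepsilon=1/N$, it places the answer between $N$ and about $N^2$. We show that the answer is $N^{3/2}$. Recent work has found the leading term of agnostic active learning [13] and the cost of exact identification when $\mathfrak s$ is bounded [23]. Neither addresses this gap.

The closest precursor of (1) is Hanneke's use of the probability that $k$ random points are *shattered* by a small ball [12]. Our proofs also borrow spread distributions [8], hypergraph containers [4, 21], repeated querying [16], online-to-batch conversion [18], one-inclusion graphs [15], and the reduction from active learning to prediction with abstention [7, 22].

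## 2 Setup and main results

As in [20], the space $\mathcal X$ is countable. The class $\mathcal F$ has VC dimension $1\le d<\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Throughout, $\varepsilon,\delta\in(0,1/8]$, $h\in(0,1]$, and $J=\lceil\log_2(1/\varepsilon)\rceil$.

**Definition 1.** *An $n$-step active learning scheme knows $\Pi$ and $h$. It selects at most $n$ points of the support of $\Pi$, sequentially and possibly at random, with repetitions allowed. It receives an independent label at each point, and it outputs an arbitrary classifier $\widehat f$. Let $\Lambda_\Pi(\varepsilon,\delta,h)$ be the least $n$ for which some scheme satisfies*
$$\mathbb P\big(E_P(\widehat f)\ge\varepsilon h\big)\le\delta$$
*for every $P$ with marginal $\Pi$, margin $h$ and $f^*\in\mathcal F$. Put $\Lambda=\sup_\Pi\Lambda_\Pi$.*

On a countable space this is equivalent to the pool-based model of [14]. Indeed, an infinite unlabeled sample determines $\Pi$ and contains each point of its support infinitely often.

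**Definition 2.** *Let $a=10^6$. With suprema taken over $g\in\mathcal F$, $r\ge\varepsilon$ and $k\ge1$, and with $\sup\emptyset=0$, define*
$$\theta_\Pi(\varepsilon)=\max\{2,\ \sup\tau_1(r;g,\Pi)\},\qquad \sigma_\Pi(\varepsilon)=d+\sup\big\{k\,\tau_k(r;g,\Pi):\ \tau_k(r;g,\Pi)\ge a\big\}.$$
*Put $\theta=\sup_\Pi\theta_\Pi$ and $\sigma=\sup_\Pi\sigma_\Pi$.*

Some threshold $a$ is needed, because a single classifier at distance $r$ from $g$ makes $\tau_k\ge1$ for all $k$. We have not optimized it. All four functions are nonincreasing in $\varepsilon$. The new one lies in the gap of (2):

**Proposition 1.** *For every $\Pi$, we have $\max(d,\theta_\Pi)\lesssim\sigma_\Pi\lesssim\min(\mathfrak s,\,d\,\theta_\Pi)$.*

Our main results are as follows.

**Theorem 1** (Lower bound). *For every class $\mathcal F$,*
$$\Lambda(\varepsilon,\delta,h)\gtrsim\frac{\sigma(\varepsilon)+(1-h)\,\theta(\varepsilon)\log\frac1\delta}{h^2}.\tag{3}$$

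**Theorem 2** (Upper bounds). *The following hold for every class $\mathcal F$.*

*(1) For each $\Pi$, with $\sigma_\Pi$ and $\theta_\Pi$ evaluated at $\varepsilon$,*
$$\Lambda_\Pi(\varepsilon,\delta,h)\lesssim\frac{\log\frac1\varepsilon}{h^2}\Big[\sigma_\Pi\log^2\theta_\Pi+\theta_\Pi\Big(\log\frac1\delta+\log\log\frac1\varepsilon\Big)\Big].\tag{4}$$

*(2) In the worst case over $\Pi$,*
$$\Lambda(\varepsilon,\delta,h)\lesssim\frac1{h^2}\sum_{j=0}^J\Big[(j+1)^3\,\sigma(2^j\varepsilon)+\theta(2^j\varepsilon)\log\frac{j+1}\delta\Big].\tag{5}$$

*(3) In the noiseless case,*
$$\Lambda(\varepsilon,\tfrac18,1)\lesssim\sum_{j=0}^J\sigma(2^j\varepsilon).\tag{6}$$

Since $\theta\lesssim\sigma$, the two theorems give the characterization at once.

**Corollary 1.** *For every class $\mathcal F$,*
$$\frac{\sigma(\varepsilon)}{h^2}\ \lesssim\ \Lambda(\varepsilon,\tfrac18,h)\ \lesssim\ \frac{\sigma(\varepsilon)}{h^2}\log^3\frac1\varepsilon.$$
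*For $h=1$, one logarithm suffices. If $\sigma(t\varepsilon)\le Ct^{-\alpha}\sigma(\varepsilon)$ for $1\le t\le1/\varepsilon$ and some $\alpha>0$, then for every $h$ the logarithms can be replaced by a constant depending only on $C$ and $\alpha$.*

The characterization also yields new rates.

**Corollary 2.** *Let $t\ge2$ and $\mathcal F=\{f_w:w\in\{0,1\}^N\}$. Suppose that, for each $x$, the label $f_w(x)$ depends on at most $t$ bits of $w$. Then*
$$\Lambda(\varepsilon,\tfrac18,h)\lesssim\frac{N}{h^2\,\varepsilon^{1-1/t}}.$$
*For fixed $t$ and $\varepsilon\ge N^{-t}$, this is the exact order of $\Lambda$ for the indicators of product sets $S_1\times\dots\times S_t\subseteq[N]^t$.*

**Remark 1.** By (3) and (5), the additive form conjectured in [20] is correct for every class, up to logarithms, once $d\log\tau$ is replaced by $\sigma$. The replacement is necessary. For the subsets of size at most $d$, with $\Pi$ uniform on $d/\varepsilon$ points, we have $\tau_k(\varepsilon;0,\Pi)=1/\varepsilon$ for all $k\le d$. Hence $\sigma\asymp d\theta$ for this class.

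**Remark 2.** The capacities can also decay quickly in $k$. For illustration, take homogeneous halfspaces under the standard Gaussian measure on $\mathbb R^d$, with $g$ having normal $e_1$ and $r\le1/4$. On $D^k_r(g)$,
$$\sum_i|x_{i1}|\le\tan(\pi r)\,\Big\|\sum_i\operatorname{sign}(x_{i1})\,x_i^\perp\Big\|,$$
where $x_i^\perp$ is the component orthogonal to $e_1$. The two sides are independent. The left side is at most $u$ with probability at most $u^k/k!$, and the $k$th moment of the norm is at most $(k(d+k))^{k/2}$. Thus $\tau_k\le4e\sqrt{1+d/k}$ and $\sigma_\Pi\asymp d$, whereas $d\theta_\Pi$ is of order $d^{3/2}$ for small $\varepsilon$. This agrees with the rate of margin-based methods [3].

**Remark 3.** No function of $\sigma$ can remove every logarithm. A two-element class and the thresholds both have $\sigma\asymp1$, but their noiseless label complexities are of order $1$ and $\log(1/\varepsilon)$. We do not know whether one logarithm suffices with noise. Also, (3) concerns the worst marginal, and we do not claim that (4) is tight for each $\Pi$. Our schemes are improper, and we make no claim of computational efficiency.

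Section 3 develops a form of Fano's inequality for sparse alternatives. Section 4 proves the results above.

## 3 Information-theoretic framework

The usual argument allows each query about $h^2$ nats, so it cannot give a bound larger than the entropy divided by $h^2$. We show instead that, about a hidden set of size $k$, a large number $n$ of queries reveals only about $k\log(nh^2/k)$ nats.

Let $A\subseteq[m]$ be unknown. A query $i\in[m]$ returns $\mathbf 1_{\{i\in A\}}$, flipped with probability $p=(1-h)/2$. Put $q=1-p$, and assume for now that $h<1$. Fix an $n$-step scheme, and let $\mathbb P^A$ be the law of its transcript. As in [20], we compare it with the auxiliary measure $\mathbb Q=\mathbb P^\emptyset$.

Let $L_i$ be the product, over all queries to $i$, of $q/p$ for each answer $1$ and $p/q$ for each answer $0$. Then $d\mathbb P^A/d\mathbb Q=\prod_{i\in A}L_i$. We use the generator of Le Cam's divergence,
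$$\phi(u)=\frac{(u-1)^2}{u+1}=u+1-\frac{4u}{1+u},$$
which satisfies $\phi\ge0$, $\phi(1)=0$ and $u\le3+\phi(u)$. Write $\phi_T=\prod_{i\in T}\phi(L_i)$.

**Lemma 1.** *For every $j\ge0$, we have $\mathbb E_{\mathbb Q}\sum_{|T|=j}\phi_T\le(4h^2n)^j/j!$.*

*Proof.* Suppose a query changes a ratio from $L$ to $L'$. Conditionally on the past, $\mathbb E_{\mathbb Q}L'=L$ and
$$\mathbb E_{\mathbb Q}\frac{L'}{1+L'}=Lpq\Big(\frac1{p+Lq}+\frac1{q+Lp}\Big)\ge\frac{4pqL}{1+L}=(1-h^2)\frac L{1+L}.$$
Hence $\mathbb E_{\mathbb Q}\phi(L')\le\phi(L)+4h^2$.

Let $S_j(t)$ be the sum in the lemma after $t$ queries. It is affine in each $\phi(L_i)$, with a coefficient between $0$ and $S_{j-1}(t)$. Therefore
$$\mathbb E_{\mathbb Q}S_j(t+1)\le\mathbb E_{\mathbb Q}S_j(t)+4h^2\,\mathbb E_{\mathbb Q}S_{j-1}(t).$$
Since $S_0=1$ and $S_j(0)=0$ for $j\ge1$, induction gives $\mathbb E_{\mathbb Q}S_j(n)\le\binom nj(4h^2)^j$. $\square$

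Call a distribution $\mu$ on the $k$-subsets of $[m]$ *$\kappa$-spread* if
$$\mu(A\supseteq T)\le8^k\kappa^{-|T|}\qquad\text{for all }T\subseteq[m].\tag{7}$$

**Lemma 2.** *Let $\beta=400^{-2}$, $\kappa\ge1/\beta$ and $h\in(0,1]$. Draw $A$ from a $\kappa$-spread distribution $\mu$. If $4h^2n\le\beta\kappa k$, then every estimate $\widehat A$ based on $n$ queries satisfies*
$$\mathbb P\big(|\widehat A\triangle A|\le k/2\big)\le2^{-k}.$$

*Proof.* The probability is continuous in $h$, so we may assume $h<1$. Call $A$ *close* if $|\widehat A\triangle A|\le k/2$. If any $k$-set is close, then $|\widehat A|\le3k/2$, and every close set contains at least $k/2$ points of $\widehat A$. By (7) and a union bound over subsets of $\widehat A$, the close sets have measure at most $2^{3k/2}8^k\kappa^{-k/2}$. Using (7) again, we get for every $\widehat A$ and $T$
$$\mu(A\supseteq T,\ A\text{ close})\le24^k\kappa^{-\max(|T|,k/2)}.$$
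Next, $\prod_{i\in A}L_i\le\prod_{i\in A}(3+\phi(L_i))\le3^k\sum_{T\subseteq A}\phi_T$. Changing measure to $\mathbb Q$ and applying Lemma 1,
$$\mathbb P(A\text{ close})\le72^k\sum_{j\ge0}\frac{(\beta\kappa k)^j}{j!}\,\kappa^{-\max(j,k/2)}\le72^k\beta^{k/2}\sum_{j\ge0}\frac{k^j}{j!}=\Big(\frac{72e}{400}\Big)^k\le2^{-k}.$$
The second inequality uses $\beta\kappa\ge1$ and $\beta\le1$. $\square$

## 4 Proofs of Theorems 1 and 2

**Combinatorial preliminaries.** The construction of [20] places a constant-weight code inside a class designed for the purpose. We first show that a large capacity forces such a code to appear inside any class.

A *$(b,k,\kappa)$-sphere* consists of points $x_1,\dots,x_{bk}$ (repetitions allowed), a center $y\in\{0,1\}^{bk}$, and a family $\mathcal M$ of exactly $\kappa^k$ subsets of $[bk]$, each of size $k$. We require that for each $A\in\mathcal M$, some $f_A\in\mathcal F$ satisfies $\{i:f_A(x_i)\ne y_i\}=A$.

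**Lemma 3.** *Suppose $\tau=\tau_k(r;g,\Pi)\ge6$, and let $b=\lfloor1/(2r)\rfloor$. Then there is a $(b,k,\kappa)$-sphere with $\kappa\ge\tau/6$ and center $y_i=g(x_i)$.*

*Proof.* We have $r\le1/6$, so $b\ge1/(3r)$. Draw $bk$ points independently from $\Pi$, and fix a $k$-set $A$ of indices. The points indexed by $A$ form a tuple in $D^k_r(g)$ with probability $(r\tau)^k$. In that case, choose a witness $f$ depending only on these points. It agrees with $g$ on all the other points with probability at least $(1-r)^{bk}\ge2^{-k}$. The expected number of realized $k$-sets is thus at least
$$\binom{bk}k(r\tau/2)^k\ge(br\tau/2)^k\ge(\tau/6)^k.\qquad\square$$

**Lemma 4.** *If a $(b,k_0,\kappa_0)$-sphere exists, then there is a $(b,k,\kappa)$-sphere with $\kappa\ge\kappa_0$ and $k\kappa\ge k_0\kappa_0$ for which the uniform distribution on $\mathcal M$ is $\kappa$-spread.*

*Proof.* Among the $(b,k,\kappa)$-spheres with $k\le k_0$, take one that maximizes $k\kappa$. Only finitely many values occur, and both inequalities are immediate.

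Fix $T$ with $|T|=k-j$ and $1\le j\le k$, and let $\mathcal M_T=\{A\setminus T:T\subseteq A\in\mathcal M\}$. These $j$-sets are realized relative to the center obtained by flipping $y$ on $T$. A uniformly random set of $bj$ indices contains a given $j$-set with probability
$$\binom{bj}j\Big/\binom{bk}j\ge\Big(\frac j{ek}\Big)^j.$$
Restricting to a suitable set of $bj$ indices therefore gives a $(b,j,\kappa')$-sphere with $(\kappa')^j\ge|\mathcal M_T|\,(j/(ek))^j$. Maximality gives $\kappa'\le k\kappa/j$, so
$$|\mathcal M_T|\le(ek/j)^{2j}\kappa^j\le e^{2k}\kappa^j\le8^k\kappa^j.$$
Dividing by $\kappa^k$ gives (7). For $|T|\ge k$, (7) is trivial. $\square$

In the other direction, a small capacity lets us trap an unknown set after seeing a few of its points. For a family $\mathcal A$ of subsets of $\mathcal X$, write $D^k(\mathcal A)=\bigcup_{A\in\mathcal A}A^k$.

**Lemma 5.** *Let $\nu$ be a probability measure with $\nu^K(D^K(\mathcal A))\le64^{-K}$. To each list $z$ of fewer than $2K$ points one can assign a set $C(z)$, with $\nu(C(z))\le1/4$, so that the following holds. If $z_{j+1}\notin C(z_1,\dots,z_j)$ for all $0\le j<2K$, then each $A\in\mathcal A$ contains fewer than $K$ of the entries $z_1,\dots,z_{2K}$.*

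*Proof.* Extend $z$ to length $2K$ by independent draws from $\nu$. Let $V(z)$ be the probability that some $A\in\mathcal A$ contains at least $K$ entries of the extended list. Then
$$V(\emptyset)\le\binom{2K}K64^{-K}<16^{-K},\qquad V(z)=\int V(z,x)\,d\nu(x).$$
Put $C(z)=\{x:V(z,x)>4V(z)\}$. Markov's inequality gives $\nu(C(z))\le1/4$. A list as in the statement has $V\le4^{2K}V(\emptyset)<1$. On lists of length $2K$ the function $V$ is an indicator, so $V=0$. $\square$

**Proof of Proposition 1.** The lower bound follows by taking $k=1$ in Definition 2. For the upper bounds, suppose $\tau_k=\tau_k(r;g,\Pi)\ge a$.

The bound by $\mathfrak s$ is an argument of Füredi and Tuza [9]. Take the sphere of Lemma 3. For $A\in\mathcal M$, let $B_A$ be a minimal set that avoids $A$ and meets all other members of $\mathcal M$. For each $i\in B_A$, minimality gives $A'\in\mathcal M$ with $A'\cap B_A=\{i\}$. So $f_A$ can be changed at any single point of $B_A$, and $|B_A|\le\mathfrak s$.

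Bollobás's theorem [5] states that there are at most $\binom{k+s}k$ pairs of sets, of sizes at most $k$ and $s$, such that the first set of one pair misses the second set of another exactly when the two pairs coincide. Thus $k\kappa\le e(k+\mathfrak s)$. Since $\kappa\ge2e$, we obtain $k\tau_k\le6k\kappa\le12e\,\mathfrak s$.

It remains to show $k\tau_k\lesssim d\tau_1$, which is clear for $k\le d$. Let $x=k/d>1$. Replacing $\Pi$ by $\Pi(\cdot\,|D^1_r(g))$ and $r$ by $1/\tau_1$ does not decrease $\tau_k$. So Lemma 3 gives a sphere with $b\le\tau_1$ and $\kappa\ge\tau_k/6\ge e^2$. Sauer's lemma gives $\kappa^k\le(ebk/d)^d$, hence $\kappa^x\le e\tau_1x$. Since $\kappa^{x-1}\ge x^2$, we get $x\kappa\le e\tau_1$. $\square$

**Proof of Theorem 1.** In each construction below, labels are flipped with probability exactly $(1-h)/2$. A scheme then succeeds precisely when $\widehat f$ is at $L_1$ distance less than $\varepsilon$ from the target.

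Suppose $\tau_k(r;g,\Pi)\ge a$ with $r\ge\varepsilon$. Lemmas 3 and 4 give a $\kappa$-spread $(b,k',\kappa)$-sphere with
$$b\le\frac1{2\varepsilon},\qquad\kappa\ge\frac a6\ge\frac1\beta,\qquad k'\kappa\ge\frac{k\tau_k}6.$$
Let the marginal be the empirical measure of its points, and let the target be $f_A$ with $A$ uniform on $\mathcal M$. A label at $x_i$, compared with $y_i$, is a query in the sense of Section 3. Put $\widehat A=\{i:\widehat f(x_i)\ne y_i\}$. Success implies $|\widehat A\triangle A|<\varepsilon bk'\le k'/2$. By Lemma 2, we must have
$$n>\frac{\beta\kappa k'}{4h^2}\gtrsim\frac{k\tau_k}{h^2}.$$

The remaining two terms are known [14, 20], and we include the short arguments. Take the uniform marginal on a shattered set of size $d$, with a uniformly random target labeling. Each label carries at most $h^2$ nats. A successful scheme errs on an expected fraction at most $\varepsilon+\delta\le1/4$ of the $d$ bits. By Fano's inequality applied to each bit, this requires at least $d/8$ nats. Hence $n\ge d/(8h^2)$.

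Finally, let $h<1$ and $\tau_1(r;g,\Pi)\ge6$ with $r\ge\varepsilon$. Use Lemma 3 with $k=1$, and again the empirical marginal. Under the target $g$, the point indexed by some $\{i\}\in\mathcal M$ is queried at most $n/\kappa$ times in expectation. The targets $g$ and $f_{\{i\}}$ are at distance $1/b\ge2\varepsilon$, so the scheme distinguishes them with error at most $\delta$. Data processing for the Kullback–Leibler divergence gives
$$\frac12\log\frac1\delta\le(1-2\delta)\log\frac{1-\delta}\delta\le\frac n\kappa\,h\log\frac{1+h}{1-h}\le\frac{12\,nh^2}{(1-h)\,\tau_1}.$$
If $\theta(\varepsilon)\le6$, apply the same argument to a point mass at which two classifiers differ. $\square$

**Shrinking a region with noisy labels.** The upper bounds rest on the following subroutine. Fix a classifier $g$, and let $A^*=\{f^*\ne g\}$.

**Lemma 6.** *Let $\nu,\mathcal A,K$ be as in Lemma 5, with $\nu\ll\Pi$, and let $M\ge1/h$ be an integer. There is a procedure that uses at most $\lceil18MK/h\rceil$ labels and returns a set $U'$ with $\nu(U')\le1/2$. If $A^*\in\mathcal A$, then with probability at least $1-3e^{-K/2}$,*
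$$\int_{A^*\setminus U'}|2\eta-1|\,d\nu\le\frac{12}M.\tag{8}$$

*Proof.* Let $B=4M$. To *test* a point $x$, query it repeatedly and run a walk from $0$. The walk steps up when the label differs from $g(x)$, and down otherwise. Stop at $-1$ or at $B$, and *flag* $x$ in the latter case.

If $x\notin A^*$, the walk is a supermartingale, so $x$ is flagged with probability at most $1/B$. Call this a false flag. If $x\in A^*$ and $u=|2\eta(x)-1|$, the unstopped walk avoids $-1$ forever with probability $2u/(1+u)$. So $x$ is flagged with probability at least $u$.

Start with an empty list $z$. For $t=1,\dots,MK$, put $C_t=C(z)$ and draw $X_t\sim\nu$. If $X_t\notin C_t$, test it, and append it to $z$ if it is flagged. Abort and return $\emptyset$ if $z$ reaches length $2K$ or the label budget would be exceeded. Otherwise return
$$U'=\{x:\ x\in C_t\text{ for more than half of the }t\}.$$
Markov's inequality gives $\nu(U')\le1/2$. We analyze the process with the label budget removed, and then check that it stays within the budget.

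*The list stays short.* The number $F$ of false flags satisfies $\mathbb Ee^F\le\exp((e-1)MK/B)\le e^{K/2}$. So $F\le K$ except with probability $e^{-K/2}$. By Lemma 5, a list of length $2K$ would contain more than $K$ false flags.

*Little is lost.* Let $Z_t$ indicate that a point of $A^*$ is flagged at step $t$, and let $q_t$ be its conditional mean given the earlier steps. Before any abort,
$$q_t\ge\int_{A^*\setminus C_t}|2\eta-1|\,d\nu.$$
The process $\exp\sum_t(q_t/2-Z_t)$ is a supermartingale, and $\sum_tZ_t\le2K$. Hence $\sum_tq_t\le6K$ except with probability $e^{-K}$. Each point outside $U'$ is outside at least half of the $C_t$. So the left side of (8) is at most $2\cdot6K/(MK)$.

*Few labels are used.* Let $W$ be the running number of labels that agree with $f^*$ minus the number that disagree. A completed, unflagged test contributes at most $1$ to $W$. Any other test contributes at most $B$, and there are at most $2K$ of these. So $W\le MK+2KB=9MK$ at all times.

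On the other hand, each label increases $W$ by at least $h$ in conditional expectation. Let $n=\lceil18MK/h\rceil$. If $n$ labels are requested, then $W\le nh/2$ at that time. By Azuma's inequality, this has probability at most $e^{-nh^2/8}\le e^{-K}$. $\square$

**Proof of Theorem 2, parts (1) and (2).** The scheme runs rounds $j=J,J-1,\dots,0$. In round $j$, put
$$r=2^j\varepsilon,\qquad\ell=2\log\frac{20(j+1)^2}\delta.$$
The round starts with some $g\in\mathcal F$ satisfying $\Pi(g\ne f^*)\le r$, and it produces $\widehat f$ with $E_P(\widehat f)\le rh/4$. This implies $\Pi(\widehat f\ne f^*)\le r/4$. So any member of $\mathcal F$ within $r/4$ of $\widehat f$ can start the next round, and one exists. Any $g$ can start round $J$, and the output of round $0$ is the final answer. After a failure, the scheme continues with an arbitrary $g\in\mathcal F$ if necessary.

*One round.* Let $\mathcal A=\{\{f\ne g\}:f\in\mathcal F,\ \Pi(f\ne g)\le r\}$, which contains $A^*$. Start with $U=\mathcal X$. While $u=\Pi(U)$ exceeds $64ar$, let $\nu=\Pi(\cdot\,|U)$, and let $k\ge1$ be the least integer with
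$$\nu^k(D^k(\mathcal A))\le64^{-k}.\tag{9}$$
Suppose an integer $l$ violates (9). We have $\Pi^l\ge u^l\nu^l$, and each member of $\mathcal A$ has $\nu$-measure at most $r/u$. Therefore
$$\tau_l(r;g,\Pi)>\frac u{64r}>a\qquad\text{and}\qquad\tau_l(r/u;g,\nu)>\frac u{64r}>a.\tag{10}$$
In particular, $k$ exists, since $\sigma_\Pi(r)$ is finite by Proposition 1.

If $k=1$, replace $U$ by $U\cap D^1(\mathcal A)$. This uses no labels and discards no point of $A^*$.

If $k\ge2$, call the step *paid*, and suppose it is the $i$th paid step of the round. Every step at least halves $u$. Applying (10) with $l=1$ at the first paid step, and with $l=k-1$ at the present one, we get
$$\frac ur\le2^{7-i}\,\theta_\Pi(r),\qquad\frac{ku}r\le128\min\{\sigma_\Pi(r),\ \sigma(2^{i-1}r)\}.\tag{11}$$
The last bound uses $u\le2^{1-i}$. Since $u>64ar$, the first bound shows that there are at most $I=\log_2\theta_\Pi(r)$ paid steps. The weights
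$$\gamma_i=\frac1{2I}+\frac1{4i^2}$$
therefore sum to at most $1$.

Let $K$ be the least multiple of $k$ that is at least $i\ell$. Since $D^K(\mathcal A)\subseteq D^k(\mathcal A)^{K/k}$, inequality (9) holds for $K$ as well. Run Lemma 6 with $M=\lceil96u/(\gamma_irh)\rceil$, and replace $U$ by $U\cap U'$. By (8), using $g$ on the discarded points contributes at most $12u/M\le\gamma_irh/8$ to the excess risk.

When the loop ends, $\Pi(U)\le64ar$. If $\Pi(U)>0$, run empirical risk minimization over $\mathcal F$ on $m$ labeled draws from $\Pi(\cdot\,|U)$. With probability at least $1-e^{-\ell}$, its conditional excess risk is $O(\sqrt{(d+\ell)/m})$ [2, Ch. 4]. For a suitable $m\lesssim(d+\ell)/h^2$, this is at most $h/(512a)$. Let $\widehat f$ equal this minimizer on $U$ and $g$ elsewhere. Then
$$E_P(\widehat f)\le\frac{rh}8\sum_i\gamma_i+\frac{rh}8\le\frac{rh}4.$$

*Confidence and cost.* A correctly started round fails with probability at most
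$$\sum_{i\ge1}3e^{-i\ell/2}+e^{-\ell}\le\frac{\delta}{5(j+1)^2},$$
and these bounds sum to less than $\delta$.

The $i$th paid step uses $O\big((k+i\ell)\,u/(\gamma_irh^2)\big)$ labels, and $1/\gamma_i\le\min(2I,4i^2)$. By (11), the round uses at most a constant times
$$\frac1{h^2}\Big[\min\Big\{I^2\sigma_\Pi(r),\ \sum_{i=1}^{J-j+1}i^2\sigma(2^{i-1}r)\Big\}+\theta_\Pi(r)\,\ell\Big]$$
labels, whether or not a failure has occurred. Summing over $j$ gives (4) from the first entry of the minimum, and (5) from the second. $\square$

**Proof of Theorem 2, part (3).** Fix $0<p\le1/(4a)$, and put $m=\lceil16a\,\sigma(p)\rceil$ and $\lambda=pm/32$. We first construct a predictor that uses $m-1$ noiseless examples from an arbitrary marginal. On a fresh point, it will abstain with probability at most $1/2$ and err with probability at most $p/32$.

Given $x_1,\dots,x_m$, form the one-inclusion graph. Its vertices are the labelings realized by $\mathcal F$, and its edges join labelings that differ in exactly one coordinate. We claim that there are no nonempty vertex sets $L,R$ such that

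- each vertex of $L$ has more than $m/2$ neighbors in $R$, and
- each vertex of $R$ has more than $\lambda$ neighbors in $L$.

Suppose there are, and let $k=\lceil\lambda/2\rceil$. Start at a vertex of $L$, realized by some $g\in\mathcal F$. Walk for $2k-1$ steps, alternating between $L$ and $R$, and never flip a coordinate twice. Before any step, at most $2k-2<\lambda\le m/4$ coordinates have been used. So a step back to $L$ is always available, and each of the $k$ steps into $R$ has at least $m/4$ choices.

The endpoint differs from $g$ in fewer than $2k$ coordinates, and these include the $k$ coordinates chosen on the steps into $R$. Let $\Pi_m$ be the empirical measure, and let $r=\max(p,2k/m)\le1/(4a)$. We have shown that $\Pi_m^k(D^k_r(g))\ge4^{-k}$. Hence $\tau_k(r;g,\Pi_m)\ge1/(4r)\ge a$, and
$$k\tau_k\ge\min\Big(\frac k{4p},\frac m8\Big)\ge\frac m{256}>\sigma(p).$$
This contradiction proves the claim.

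Now take a left and a right copy of each vertex, and join left $v$ to right $w$ whenever $v$ and $w$ are adjacent. By the claim, we can empty this graph by repeatedly deleting a left vertex of degree at most $m/2$ or a right vertex of degree at most $\lambda$. Charge each pair $(v,w)$ to whichever endpoint is deleted first. Fix one such charging for every multiset of $m$ points.

If the examples determine the label of the fresh point, predict it. Otherwise the two consistent labelings form an edge $\{v,w\}$. If $(v,w)$ is charged to its right endpoint, predict according to $v$, and symmetrically for $(w,v)$. If both apply, choose either. If neither applies, abstain.

For any target labeling, each leave-one-out error is charged to its right copy and each abstention to its left copy. So at most $\lambda$ of the $m$ positions give errors, and at most $m/2$ give abstentions. Exchangeability gives the stated probabilities.

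To learn, put $U_0=\mathcal X$. For $j=0,\dots,2J+1$, train this predictor on $\Pi(\cdot\,|U_j)$ with
$$p_j=\min\{2^{\lfloor j/2\rfloor}\varepsilon,\ 1/(4a)\}.$$
Adopt its predictions on $U_j$, and let $U_{j+1}$ be the part of $U_j$ on which it abstains. Stop early if this set is null, and label the last set arbitrarily. Then $\mathbb E\,\Pi(U_j)\le2^{-j}$, so the expected error is at most
$$\sum_j2^{-j}\frac{p_j}{32}+2^{-2J-2}\le\frac{3\varepsilon}{32}+\frac\varepsilon{32}=\frac\varepsilon8.$$
By Markov's inequality, the failure probability is at most $1/8$. The number of labels is $O(\sum_j\sigma(p_j))$. Proposition 1 gives $\sigma(1/(4a))\lesssim d$, and (6) follows. $\square$

**Proof of Corollary 2.** Suppose $\tau_k(r;g,\Pi)\ge a$ with $r\ge\varepsilon$, and take the sphere of Lemma 3. Since $2^k\le\kappa^k\le2^N$, we have $k\le N$. Also $\kappa\le eb\le e/\varepsilon$.

For $A\in\mathcal M$, record the positions and values of the at most $tk$ bits of $w$ read by the points of $A$, where $f_w=f_A$. This record determines $A$: it is the set of indices whose bits are all recorded and whose resulting label differs from the center. Hence
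$$\kappa^k\le\sum_{i\le tk}\binom{2N}i\le\sum_{i\le tk}\binom{tN}i\le\Big(\frac{eN}k\Big)^{tk},$$
so $k\kappa\le eN\kappa^{1-1/t}$. Together with $d\le N$, this gives $\sigma(\varepsilon)\lesssim N\varepsilon^{-(1-1/t)}$ for all $\varepsilon\le2$. The upper bound now follows from (5) and $\theta\lesssim\sigma$.

Product sets in $[N]^t$ are described by $tN$ bits, of which each point reads $t$, so the upper bound applies to them. For the lower bound, let $\Pi$ be uniform, $g=0$ and $k=\lfloor N\varepsilon^{1/t}\rfloor\ge1$. Any $k$ points lie in a product set of measure at most $(k/N)^t\le\varepsilon$. Thus $\tau_k(\varepsilon;0,\Pi)=1/\varepsilon$, and $\sigma(\varepsilon)\ge k/\varepsilon$ whenever $\varepsilon\le1/a$. For larger $\varepsilon$, use $\sigma\ge d\ge N$. Theorem 1 completes the proof. $\square$
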